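\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\causal}{\mathcal{C}}

\title{Causal pieces: a short proof of the approximation bound\\ for spiking neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the approximation bound of Dold and Petersen: a feedforward network of non-leaky integrate-and-fire neurons with $p$ \textit{causal pieces} has error at least of order $p^{-2}$ on every smooth target that is not affine in exponential coordinates.
The original proof relies on an asymptotic theorem about optimal piecewise linear segmentations. We replace that theorem by a few lines of convexity and a union bound.
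The argument gives explicit constants that do not depend on the network, needs two derivatives instead of three, and allows disconnected pieces.
The original statement also says that the constant depends only on a curvature integral of the target. We prove this for all sufficiently large $p$, and show with a single neuron that it is false without that restriction.
\end{abstract}

\section{Introduction}

Spiking neural networks (SNNs) with single-spike coding represent information by the times at which neurons fire. These times can jump or disappear under small changes of the input, which complicates the study of what SNNs can approximate.
Dold and Petersen \cite{dp} address this by dividing the input space into \textit{causal pieces}, on each of which one subnetwork produces the output. Their main theorem \cite[Theorem 1]{dp} bounds the error of a non-leaky integrate-and-fire (nLIF) network with $p$ pieces from below by a multiple of $p^{-2}$. Every upper bound on the number of pieces, such as those in \cite{dep}, thereby limits the accuracy of an architecture.

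The existing proof makes the network piecewise affine by the exponential substitution of Mostafa \cite{mostafa}, and then invokes a theorem of Frenzen, Sasao and Butler \cite{fsb}. According to that theorem, the number of intervals needed to approximate a non-affine $f\in C^3$ to within $\eps$ by affine functions is asymptotic to $\frac{1}{4\sqrt\eps}\int\sqrt{|f''|}$.
For ReLU networks, Yarotsky \cite[Section 4.4]{yarotsky} obtains the rate $p^{-2}$ more directly, by testing three points of one long linear piece; see also \cite{ls}. That argument does not give the integral. Moreover, both approaches count intervals, and a single causal piece can consist of several intervals.

Our proof does not look at the shape of the pieces at all. A line stays within $\eps$ of a curved graph only on a set of measure $O(\sqrt\eps)$. Since $p$ such sets have to cover an interval, $\eps$ is at least of order $p^{-2}$.
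The measure bound is a classical sublevel set estimate \cite{ccw}, whose sharp constant is due to Rogers \cite[Lemma 1]{rogers}; we prove the case we need directly. Graham and Hoza \cite[Sections 3.3--3.4]{gh} combined such an estimate with a union bound in the same way, for one particular convex function arising in quantum nonlocality.
Our contribution is to prove the SNN bound by this route, and to recover the integral constant of \cite{fsb} for pieces of arbitrary shape. The latter comes from the fact that two lines cross at most once.

Section~\ref{sec:methods} fixes the model and Section~\ref{sec:results} states the results. The Appendix contains complete proofs, none of which relies on a cited result.

\section{Methods}\label{sec:methods}

We use the neuron model and the causal pieces of \cite{dp}, with fixed weights of either sign. Throughout, $\tau>0$ is the synaptic time constant and $|\cdot|$, applied to a set, is Lebesgue measure. The threshold satisfies $\vartheta\ne0$, since for $\vartheta=0$ the spike times below would be $-\infty$.

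\begin{definition}[nLIF]\label{def:nlif}
A feedforward nLIF network consists of finitely many finite layers of neurons. The spike times of layer $0$ are the input. A neuron in a later layer receives the spike times $t_j\in\mathbb R\cup\{\infty\}$ of the preceding layer through weights $W_j\in\mathbb R$. Its potential and its spike time are
\begin{equation}\label{eq:u}
u(t)=\sum_{t_j\le t}W_j\bigl(1-e^{-(t-t_j)/\tau}\bigr),
\qquad t^*=\inf\{t:u(t)=\vartheta\},
\end{equation}
where $\inf\emptyset=\infty$.
\end{definition}

Inputs are grouped according to which spikes influence the output.

\begin{definition}[Causal set, subnetwork and piece]\label{def:piece}
The causal set of a neuron is $\causal=\{j:t_j<t^*\}$ if $t^*<\infty$, and is empty otherwise. The causal subnetwork records the causal set of the output neuron, the causal sets of the members of that set, and so on down to the input layer. A causal piece is the set of all inputs that have a given causal subnetwork.
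\end{definition}

To compare a network with a function on $[a,b]$, we encode $x\in[a,b]$ by the input spike times
\begin{equation}\label{eq:enc}
t_j^{(0)}(x)=\tau\ln(\alpha_j+\beta_jx),\qquad\text{where }\alpha_j+\beta_jx>0\text{ on }[a,b],
\end{equation}
and write $\Phi(x)$ for the spike time of the output neuron. The coefficients are arbitrary and may depend on the network. This includes fixed reference spikes ($\beta_j=0$) and the encoding of \cite[Section A.4.3]{dp}, in which the affine function runs from $e^{a/\tau}$ to $e^{b/\tau}$.

\section{Results}\label{sec:results}

We begin with the approximation bound. Two examples then explain the form of the statement and the choice of proof.

\subsection{Few causal pieces force a large error}

The bound holds for every depth and width, whether or not $\Phi$ is continuous (for the proof, see Sections~\ref{si:affine}, \ref{si:i} and \ref{si:ii}).

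\begin{theorem}[Approximation bound]\label{thm:main}
Let $-\infty<a<b<\infty$ and $g\in C^2([a,b])$, and suppose that $f=e^{g/\tau}$ is not affine. Put $\zeta=\max f$ and $I=\int_a^b\sqrt{|f''(x)|}\,\mathrm dx$. Then every feedforward nLIF network $\Phi$ with at most $p$ causal pieces satisfies
\begin{equation}\label{eq:main}
\|\Phi-g\|_{L^\infty([a,b])}>\frac{c}{\zeta}\,p^{-2}
\end{equation}
in each of the following cases:
\begin{itemize}
\item[\textup{(i)}] $p\ge1$ is arbitrary and $0<c<\tau m|J|^2/16$, where $J\subseteq[a,b]$ is any compact interval on which $|f''|\ge m>0$;
\item[\textup{(ii)}] $0<c<\tau I^2/16$ and $p\ge p_0$, where $p_0$ depends only on $g$, $\tau$ and $c$.
\end{itemize}
\end{theorem}

Since $f''$ is continuous and not identically zero, both cases allow a positive $c$.
Case (i) gives the inequality of \cite[Theorem 1]{dp} for all networks and all $p$. There, $g$ is assumed to be $C^3$ and $\zeta$ is the larger of $\max f$ and $\max e^{\Phi/\tau}$, so that inequality follows from \eqref{eq:main}.
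Case (ii) gives the dependence on the integral: for the given $\tau$, the choice $c=\tau I^2/17$ depends on the target only through $I$. The factor $1/16$ agrees with the asymptotics of \cite{fsb} for intervals.

The bound is restated in \cite[Eq.~(1)]{dep} with a constant that may depend on $g$, for targets such that $z\mapsto e^{g(\tau\ln z)/\tau}$ is not affine. This is the form in which $x$ itself is an input spike time. It is case (i) in the variable $z=e^{x/\tau}$, because this substitution gives an encoding of the form \eqref{eq:enc} and preserves the $L^\infty$ norm.

\subsection{The integral determines the constant only for many pieces}

Read literally, \cite[Theorem 1]{dp} asserts that one constant, determined by the integral alone, works for all targets and all $p$ at once. This is false (for the proof, see Section~\ref{si:counter}).

\begin{theorem}[No uniform constant]\label{thm:counter}
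Let $\tau=\vartheta=1$ and $[a,b]=[0,1]$. There are a network $\Phi$ with one causal piece, using the encoding of \cite{dp}, and smooth targets $g_1,g_2,\dots$ with $e^{g_n}$ not affine, such that
\[
\int_0^1\sqrt{|(e^{g_n})''|}\,\mathrm dx\quad\text{and}\quad\max e^{g_n}
\]
do not depend on $n$, while $\|\Phi-g_n\|_{L^\infty([0,1])}\le n^{-2}$.
\end{theorem}

Hence further information about the target has to enter either the constant or the range of $p$. These are the two cases of Theorem~\ref{thm:main}. The result of \cite{fsb} is not affected, since it concerns a fixed target as $\eps\to0$.

\subsection{Causal pieces need not be intervals}

With inhibitory weights, the input can leave a causal piece and later return to it as $x$ increases. A single neuron with four inputs already does this (Section~\ref{si:disconnected}). A network with $p$ causal pieces therefore does not automatically divide $[a,b]$ into $p$ intervals, and a proof based on \cite{fsb} or \cite{yarotsky} needs an additional argument at this point. The union bound needs none.

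\section{Discussion}

The bound for all $p$ rests on two facts: each causal piece supplies one affine function (Lemma~\ref{lem:affine}), and one affine function is accurate only on a small set (Lemma~\ref{lem:sublevel}). No optimal segmentation is constructed, and the boundaries between pieces play no role. Only the first fact involves the neuron model. Table~\ref{tab:scope} lists what is and is not covered.

\begin{table}[h!]
\centering
\caption{Scope of this note.}\label{tab:scope}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lp{0.7\linewidth}}
\toprule
\textbf{Proved} & The approximation bound for all $p$ with an explicit constant, and for large $p$ with a constant given by the integral. Both hold for $C^2$ targets, with $\zeta$ independent of the network.\\
\textbf{Disproved} & A constant given by the integral alone that is valid for all targets and all $p$.\\
\textbf{Not treated} & The counting and Lipschitz results of \cite{dp}, leaky neurons, and neurons that spike more than once.\\
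\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Technical appendices}

\subsection{Methods}

\subsubsection{The output on a causal piece}\label{si:affine}

We derive Mostafa's spike time formula \cite{mostafa} from Definition~\ref{def:nlif} and use it as in \cite{dp}.

\begin{lemma}\label{lem:affine}
On each causal piece on which the output neuron spikes, $e^{\Phi(x)/\tau}$ coincides with a single affine function of $x$.
\end{lemma}

\begin{proof}
Consider a neuron with $t^*<\infty$ and causal set $\causal$. Its potential is continuous and vanishes up to the first incoming spike, so $u(t^*)=\vartheta$ and $\causal\neq\emptyset$. For $\max_{j\in\causal}t_j\le t\le t^*$, \eqref{eq:u} reads
\[
u(t)-\vartheta=A-Be^{-t/\tau},\qquad A=\sum_{j\in\causal}W_j-\vartheta,\qquad B=\sum_{j\in\causal}W_je^{t_j/\tau}.
\]
Thus $Ae^{t^*/\tau}=B$. If $A=0$, then $B=0$ and $u$ equals $\vartheta$ before $t^*$, which is impossible. Hence $e^{t^*/\tau}=\sum_{j\in\causal}(W_j/A)\,e^{t_j/\tau}$, with coefficients determined by $\causal$. The inputs $e^{t_j^{(0)}(x)/\tau}$ are affine by \eqref{eq:enc}, so the claim follows by induction over the layers of the causal subnetwork.
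\end{proof}

\subsection{Mathematical proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}(i)}\label{si:i}

We first prove the second-derivative case of the sublevel set estimate in \cite{rogers}.

\begin{lemma}\label{lem:sublevel}
Let $J$ be a compact interval and $h\in C^2(J)$ with $|h''|\ge m>0$. For $\eps>0$, the set $E=\{x\in J:|h(x)|\le\eps\}$ satisfies $|E|\le4\sqrt{\eps/m}$.
\end{lemma}

\begin{proof}
We may assume that $E\ne\emptyset$ and, changing the sign of $h$ if necessary, that $h''\ge m$. Let $x_0=\min E$ and $x_1=\max E$. The function $h(x)+\frac m2(x-x_0)(x_1-x)$ is convex and at most $\eps$ at $x_0$ and $x_1$, hence at most $\eps$ between them. For $x\in E$ we have $h(x)\ge-\eps$, and so $(x-x_0)(x_1-x)\le4\eps/m$. One of the two factors is then at most $r=2\sqrt{\eps/m}$. Thus $E\subseteq[x_0,x_0+r]\cup[x_1-r,x_1]$.
\end{proof}

Suppose that \eqref{eq:main} fails for some $c>0$, and put $\eps=c/(\tau p^2)$ and $\delta=\eps/\zeta$. Then $e^{-\delta}f\le e^{\Phi/\tau}\le e^{\delta}f$ almost everywhere; in particular, the output neuron spikes for almost every $x$. Since $e^{\pm\delta}/\cosh\delta=1\pm\tanh\delta$,
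\[
\left|f-\frac{e^{\Phi/\tau}}{\cosh\delta}\right|\le f\tanh\delta\le\zeta\delta=\eps\qquad\text{almost everywhere.}
\]
By Lemma~\ref{lem:affine}, there are therefore affine functions $\ell_1,\dots,\ell_p$ such that
\begin{equation}\label{eq:cover}
\text{the sets }E_k=\{x\in[a,b]:|f(x)-\ell_k(x)|\le\eps\}\text{ cover almost all of }[a,b].
\end{equation}
Applying Lemma~\ref{lem:sublevel} to each $f-\ell_k$ gives
\[
|J|\le\sum_{k=1}^p|E_k\cap J|\le4p\sqrt{\frac{\eps}{m}}=4\sqrt{\frac{c}{\tau m}}\,,
\]
that is, $c\ge\tau m|J|^2/16$. This proves case (i).\qed

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}\label{si:ii}

We repeat the count on several intervals, chosen so that each line contributes substantially to at most one of them. Tangents always refer to the graph of $f$.

\paragraph{Choosing the intervals.}
By assumption, $I>4\sqrt{c/\tau}$. Take a fine lower Riemann sum for $I$, discard its zero terms and shrink the remaining intervals slightly. This gives finitely many disjoint compact intervals $J_i$ and numbers $m_i>0$ such that $|f''|\ge m_i$ on $J_i$ and
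\begin{equation}\label{eq:S}
S:=\sum_i\sqrt{m_i}\,|J_i|>4\sqrt{c/\tau}.
\end{equation}
On each $J_i$, the function $f$ is strictly convex or strictly concave. Hence the tangents at two different points of $J_i$ are distinct and cross between those points. As two distinct lines cross at most once, any two of the intervals have at most one tangent in common. Delete short open intervals around the finitely many contact points of these common tangents, so short that \eqref{eq:S} survives, and relabel the remaining intervals. Now no two of the $J_i$ have a common tangent.

It follows that there is a $\rho>0$ such that, for every affine $\ell$,
\begin{equation}\label{eq:rho}
\text{at most one }J_i\text{ contains a point where both }|f-\ell|\le\rho\text{ and }|f'-\ell'|\le\rho.
\end{equation}
Indeed, otherwise choose for each $\rho=1/n$ a line with two such points in different intervals. Along a subsequence, the two intervals are fixed and the two points converge. The lines then converge to the tangent at each of the two limit points, which gives a common tangent. Note that $J_i$, $m_i$ and $\rho$ depend only on $g$, $\tau$ and $c$.

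\paragraph{Counting.}
Let $p$ be so large that $\eps=c/(\tau p^2)\le\rho$, and suppose that \eqref{eq:main} fails. Then \eqref{eq:cover} holds. Fix $k$. By \eqref{eq:rho}, for all but at most one $i$ we have $|f'-\ell_k'|>\rho$ throughout $E_k\cap J_i$. For these $i$ we use the usual first-derivative estimate. Since $f'$ is monotone on $J_i$, each of the conditions $f'-\ell_k'>\rho$ and $f'-\ell_k'<-\rho$ defines a subinterval of $J_i$. By the mean value theorem, two points of $E_k$ in the same subinterval are at most $2\eps/\rho$ apart. Hence $|E_k\cap J_i|\le4\eps/\rho$. Using Lemma~\ref{lem:sublevel} for the one remaining index, we obtain
\[
\sum_i\sqrt{m_i}\,|E_k\cap J_i|\le4\sqrt\eps+K\eps,\qquad K=\frac4\rho\sum_i\sqrt{m_i}\,.
\]
Summing over $k$ and using \eqref{eq:cover} gives
\[
S\le p\bigl(4\sqrt\eps+K\eps\bigr)=4\sqrt{c/\tau}+\frac{Kc}{\tau p}\,.
\]
This contradicts \eqref{eq:S} once $p$ exceeds a bound depending only on $g$, $\tau$ and $c$.\qed

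\subsubsection{Proof of Theorem~\ref{thm:counter}}\label{si:counter}

Take one neuron with one input of weight $2$, arriving at time $\ln(1+(e-1)x)$. The neuron always spikes $\ln2$ later, so there is one causal piece and $e^{\Phi(x)}=2+2(e-1)x$. Define $g_n=\ln f_n$, where
\[
f_n(x)=e^{\Phi(x)}-n^{-2}\sin^2(\pi nx).
\]
Then $1\le f_n\le e^{\Phi}$ and $\max f_n=f_n(1)=2e$. Moreover, $f_n''(x)=-2\pi^2\cos(2\pi nx)$. Hence $f_n$ is not affine, and by periodicity $\int_0^1\sqrt{|f_n''|}$ does not depend on $n$. Finally, the logarithm is $1$-Lipschitz on $[1,\infty)$, so $|\Phi-g_n|\le|e^\Phi-f_n|\le n^{-2}$.\qed

\subsubsection{A causal piece that is not an interval}\label{si:disconnected}

Let $\tau=\vartheta=1$ and $x\in[-2,2]$. Consider one neuron with weights $(2,-2,-2,4)$ and input times
\[
\bigl(0,\ \ln(3-x),\ \ln(3+x),\ \ln6\bigr).
\]
For $x=0$, it spikes at time $\ln2$, with causal set $\{1\}$. For $x=\pm2$, one inhibitory spike arrives at time $0$ and cancels the first input, while the other arrives at time $\ln5$. Thus $u\le0$ up to time $\ln6$, and $u(t)=2-14e^{-t}$ afterwards. The neuron spikes at time $\ln14$, with causal set $\{1,2,3,4\}$. The two endpoints of $[-2,2]$ therefore lie in one causal piece, and the midpoint lies in another.

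\end{document}
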